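\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Lemma}[Th]{Lemma}
\newtheorem{Prop}[Th]{Proposition}
\newtheorem{Assump}[Th]{Assumption}
\theoremstyle{definition}
\newtheorem{Def}[Th]{Definition}
\newcommand{\ep}{\epsilon}

\begin{document}

\title[Actor--critic for stochastic shortest path]{On the Convergence and Failure of Single-Timescale Actor--Critic for the Stochastic Shortest Path Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the tabular actor--critic method with a softmax actor and a $TD(\lambda)$ critic whose stepsizes have a fixed ratio. If only the initial state of each trajectory is updated, the method converges almost surely to the optimal cost for every ratio, every $\lambda\in[0,1]$, and every starting distribution of full support. If all visited states are updated, as in the textbook algorithm, no ratio guarantees convergence. For every ratio and every $\lambda<1$, we construct a problem with bounded costs, uniform starts, and only proper policies on which the algorithm, started from zero with small Robbins--Monro stepsizes, oscillates forever and stays uniformly suboptimal with probability close to one.
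\end{abstract}

\maketitle

\section{Introduction}
Let $S=\{1,\dots,n\}$ be the state set of a Markov decision process with an additional terminal state $0$. An action $u$ from the finite set $U(i)$ costs $g(i,u)$ and moves the process from $i$ to $j$ with probability $p_{i,j}(u)$. Costs are undiscounted and stop at termination. A randomized policy $\pi$ chooses $u$ at $i$ with probability $\pi(u|i)$. We write $g_\pi$ and $P_\pi$ for its cost vector and transition matrix on $S$, and call it proper if it terminates almost surely from every state. The following condition is in force throughout.

\begin{Assump}\label{proper}
All deterministic stationary policies are proper.
\end{Assump}

For $J\in\mathbb R^n$, extended by $J(0)=0$, put
$$
T_\pi J=g_\pi+P_\pi J,\qquad (TJ)(i)=\min_{u\in U(i)}\Big\{g(i,u)+\sum_jp_{i,j}(u)J(j)\Big\}.
$$
Let $J^\pi$ be the cost-to-go vector of $\pi$ and $J^*$ the optimal one. We use the norms $\|J\|=\max_i|J(i)|$ and $\|J\|_\xi=\max_i|J(i)|/\xi(i)$, and compare vectors componentwise. We need two facts from \cite[Section 2.2]{BT}.

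\begin{Prop}\label{dp}
The vector $J^*$ is the only fixed point of $T$. There are a positive vector $\xi$ and a number $\kappa<1$ with $\sum_{j\in S}p_{i,j}(u)\xi(j)\le\kappa\xi(i)$ for all $i$ and $u$.
\end{Prop}

In particular, $J^\pi=(I-P_\pi)^{-1}g_\pi$, and the termination time has a geometric tail, uniformly over all rules for choosing actions.

Optimistic policy iteration improves a policy before its evaluation is complete. Tsitsiklis \cite{Ts} proved convergence of the synchronous version for discounted problems, and Chen \cite{C18} did so under Assumption~\ref{proper}. That version computes a greedy policy from the model. The actor--critic method \cite{BSA}, \cite[Section 13.5]{SB} replaces this step by a sampled gradient step and needs no model. It stores a critic $J$ and preferences $\theta(i,u)$, which define the policy
$$
\pi(u|i)=e^{\theta(i,u)}\Big/\sum_{u'\in U(i)}e^{\theta(i,u')}.
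$$
At iteration $t$ it draws $i_0$ from a distribution $\rho$ and simulates $i_0,u_0,i_1,u_1,\dots$ under the current policy $\pi_t$. Set
$$
\delta_k=g(i_k,u_k)+J_t(i_{k+1})-J_t(i_k),\qquad \Delta_k=\sum_{l\ge k}\lambda^{l-k}\delta_l,
$$
where the sum ends at termination. The update belonging to the $k$th visit is
\begin{equation}\label{update}
\begin{aligned}
J(i_k)&\leftarrow J(i_k)+\gamma_t\Delta_k,\\
\theta(i_k,u)&\leftarrow\theta(i_k,u)-\beta\gamma_t\Delta_k\bigl(\mathbf 1_{\{u=u_k\}}-\pi_t(u|i_k)\bigr),\qquad u\in U(i_k).
\end{aligned}
\end{equation}
Here $\beta>0$ is the ratio of the two stepsizes, and the deterministic numbers $\gamma_t$ satisfy
\begin{equation}\label{RM}
0<\gamma_t\le1,\qquad\sum_t\gamma_t=\infty,\qquad\sum_t\gamma_t^2<\infty.
\end{equation}
The \emph{initial-visit} algorithm applies \eqref{update} for $k=0$ only. The \emph{every-visit} algorithm applies it for all $k$.

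To describe the mean updates, define the following functions of $(J,\theta)$:
\begin{equation}\label{defs}
\begin{gathered}
R=(I-\lambda P_\pi)^{-1}(T_\pi J-J),\qquad F=J+R,\\
Q(i,u)=g(i,u)+\sum_{j\in S}p_{i,j}(u)\bigl(J(j)+\lambda R(j)\bigr),\qquad H(i,u)=Q(i,u)-F(i).
\end{gathered}
\end{equation}
Given the trajectory up to $(i_k,u_k)=(i,u)$, the mean of $\Delta_k$ is $Q(i,u)-J(i)$. Also, $F(i)=\sum_u\pi(u|i)Q(i,u)$. On average, a visit to $i$ therefore changes $J(i)$ by $\gamma_tR(i)$ and $\theta(i,u)$ by $-\beta\gamma_t\pi(u|i)H(i,u)$.

The classical convergence theory of Konda and Borkar \cite{KB} and Konda and Tsitsiklis \cite{KT} lets the ratio tend to zero, so that evaluation is asymptotically complete. Single-timescale analyses such as \cite{DM,OG,CZ} require the critic to be sufficiently fast, in terms of constants of the problem. Recent global guarantees concern variants with momentum \cite{Ku} or with an off-policy critic \cite{HC}. As far as we know, it has been open whether the plain tabular algorithm needs any separation of time scales.

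The known counterexamples concern other algorithms. Those of Williams and Baird \cite{WB} use a chosen schedule of evaluations and greedy improvements. Those of Chen \cite{C26} and of Oliviers and Vinnicombe \cite{OV} combine a greedy policy with Monte Carlo returns. They have no analogue at $\lambda=0$, where the greedy method is a stochastic form of asynchronous value iteration.

We answer the question for both versions. Section~\ref{sec2} shows that the initial-visit algorithm converges for every ratio. This includes nonuniform $\rho$, for which greedy optimistic policy iteration can fail \cite{C26}. Section~\ref{sec3} contains the main result: for every ratio and every $\lambda<1$, the every-visit algorithm fails on some problem.

\section{Initial-visit actor--critic}\label{sec2}
Assume $\rho(i)>0$ for all $i$, and let $D=\operatorname{diag}(\rho)$. A subscript $t$ means evaluation at $(J_t,\theta_t)$. The algorithm reads
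\begin{equation}\label{iv}
\begin{aligned}
J_{t+1}&=J_t+\gamma_t(DR_t+\omega_t),\\
\theta_{t+1}(i,u)&=\theta_t(i,u)-\beta\gamma_t\bigl(\rho(i)\pi_t(u|i)H_t(i,u)+\omega'_t(i,u)\bigr),
\end{aligned}
\end{equation}
with martingale differences $\omega_t,\omega'_t$. For a trajectory of length $\tau$ we have $|\Delta_0|\le\tau\max|g|+2\|J_t\|$. Hence their conditional second moments are at most $C(1+\|J_t\|^2)$.

\begin{Th}\label{pos}
For every $\beta>0$, every $\lambda\in[0,1]$, and every $(J_0,\theta_0)$, the initial-visit algorithm satisfies $J_t\to J^*$ and $J^{\pi_t}\to J^*$ almost surely.
\end{Th}

The proof starts from the one-sided residual estimate of \cite{Ts,C18}; see \cite{LLW} for related monotonicity arguments for mirror descent. Its last step adapts the argument of Agarwal, Kakade, Lee and Mahajan \cite{AKLM} for exact softmax gradients. Three lemmas come first.

The map $F$ is affine in $J$, with linear part
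$$
\bar P=(1-\lambda)(I-\lambda P_\pi)^{-1}P_\pi,\qquad \bar P\ge0,\qquad\bar P\xi\le\kappa\xi.
$$
Its coefficients and the matrix $G=(I-\bar P)^{-1}$ are smooth functions of $\pi$ on a compact set. They are therefore bounded, as are their first two derivatives in $\theta$.

\begin{Lemma}
The sequence $J_t$ is almost surely bounded.
\end{Lemma}
\begin{proof}
Proposition 4.7 of \cite{BT} gives boundedness for iterations
$$
J_{t+1}(i)=(1-\gamma_t(i))J_t(i)+\gamma_t(i)\bigl(F_t(i)+w_t(i)\bigr)
$$
with Robbins--Monro stepsizes, $\|F_t\|_\xi\le\kappa\|J_t\|_\xi+C$, and martingale noise of conditional variance at most $C(1+\|J_t\|^2)$. Take $\gamma_t(i)=\gamma_t\rho(i)$ and $w_t=D^{-1}\omega_t$.
\end{proof}

In the rest of this section, constants may depend on the sample path. If $v_t$ is a martingale difference whose conditional second moments are almost surely bounded in $t$, then $\sum\gamma_tv_t$ and $\sum\gamma_t^2\|v_t\|^2$ converge almost surely. In particular, the increments of $J_t$ and $\theta_t$ are square summable. Put
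$$
\sigma_t(i)=\rho(i)\sum_u\pi_t(u|i)^2H_t(i,u)^2,\qquad M_t=I-\gamma_t(I-\bar P_t)D.
$$

\begin{Lemma}\label{split}
We have $R_t=X_t-L_t$, where $X_t,L_t$ are adapted and
\begin{equation}\label{XL}
X_{t+1}=M_tX_t+\gamma_tv_t+e_t,\qquad L_{t+1}=M_tL_t+\gamma_ts_t.
\end{equation}
Here $v_t$ is a martingale difference as above, $\sum\|e_t\|<\infty$, and $s_t$ is bounded with $s_t\ge\beta\sigma_t$. Almost surely, $X_t\to0$, $\sum\gamma_t\|X_t\|^2<\infty$, and $L_t$ is nonnegative and bounded.
\end{Lemma}
\begin{proof}
Differentiate the identity $F=g_\pi+P_\pi((1-\lambda)J+\lambda F)$. The derivative of $F$ with respect to $\theta$, in a direction $\vartheta$, is $(I-\lambda P_\pi)^{-1}$ applied to the vector with components $\sum_u\pi(u|i)H(i,u)\vartheta(i,u)$. Taylor's formula and \eqref{iv} give
$$
R_{t+1}=M_tR_t-\gamma_ts_t+\gamma_tv_t+e_t,\qquad s_t=\beta(I-\lambda P_{\pi_t})^{-1}\sigma_t\ge\beta\sigma_t.
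$$
The remainder $e_t$ is bounded by a constant times the squared increment of $(J_t,\theta_t)$, so it is summable. Define $X_t,L_t$ by \eqref{XL} with $X_0=R_0$ and $L_0=0$. Since $M_t$ has nonnegative entries, $L_t\ge0$.

Let $\eta_0=0$ and $\eta_{t+1}=(1-\gamma_t)\eta_t+\gamma_tv_t$. In the Euclidean norm, the conditional mean of $|\eta_{t+1}|^2$ is at most $(1-\gamma_t)|\eta_t|^2$ plus a summable term. The Robbins--Siegmund theorem \cite{RS} shows that $|\eta_t|$ converges and $\sum\gamma_t|\eta_t|^2<\infty$. Hence $\eta_t\to0$.

Since $DM_tD^{-1}=I-\gamma_tD(I-\bar P_t)$, the matrix $M_t$ contracts the norm $\|D\cdot\|_\xi$ by the factor $1-\nu\gamma_t$, where $\nu=(1-\kappa)\min_i\rho(i)$. Thus $q_t=\|D(X_t-\eta_t)\|_\xi$ satisfies
$$
q_{t+1}\le(1-\nu\gamma_t)q_t+C\gamma_t|\eta_t|+C\|e_t\|.
$$
So $q_t$ is bounded, and convexity gives $q_{t+1}^2\le(1-\nu\gamma_t)q_t^2+C'\gamma_t|\eta_t|^2+C'\|e_t\|$. It follows that $q_t\to0$ and $\sum\gamma_tq_t^2<\infty$, which proves the claims about $X_t$. Finally, $L_t=X_t-R_t$ is bounded.
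\end{proof}

\begin{Lemma}\label{conv}
Almost surely, $\sum\gamma_t\|\sigma_t\|<\infty$, $J_t$ converges, and $R_t\to0$.
\end{Lemma}
\begin{proof}
By \eqref{XL},
$$
\gamma_tDX_t=G_tX_t-G_{t+1}X_{t+1}+G_t(\gamma_tv_t+e_t)+(G_{t+1}-G_t)X_{t+1}.
$$
The increments of $\theta_t$ and $X_t$ are square summable. Up to an absolutely summable error, the last term is therefore $G'(\theta_t)[\theta_{t+1}-\theta_t]X_t$. By \eqref{iv}, this is a term of a convergent martingale plus $\gamma_th_t$, where $\|h_t\|\le C\|\sigma_t\|^{1/2}\|X_t\|$. Consequently,
\begin{equation}\label{Jsum}
J_m=(\text{a convergent sequence})+\sum_{t<m}\gamma_th_t-\sum_{t<m}\gamma_tDL_t.
\end{equation}
From $L_{t+1}\ge(I-\gamma_tD)L_t+\beta\gamma_t\sigma_t$ we get
$$
\sum_{t<m}\gamma_tDL_t\ge\beta\sum_{t<m}\gamma_t\sigma_t-L_m.
$$
Let $\Sigma_m=\sum_{t<m}\gamma_t\sum_i\sigma_t(i)$. Sum the components of \eqref{Jsum}. Boundedness of $J_m$ and $L_m$, together with the Cauchy--Schwarz inequality, gives $\beta\Sigma_m\le C+C\Sigma_m^{1/2}$. So $\Sigma_m$ is bounded and $\sum\gamma_th_t$ converges absolutely.

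The last sum in \eqref{Jsum} is now bounded and nondecreasing. Hence it converges, and so does $J_m$. The relations $\sum\gamma_t\|L_t\|<\infty$, $\|L_{t+1}-L_t\|\le C\gamma_t$ and $\sum\gamma_t=\infty$ force $L_t\to0$. Thus $R_t\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{pos}]
Let $J_\infty=\lim J_t$. Fix a state $i$ and suppress it from the notation. By Lemma~\ref{conv},
$$
H_t(u)\to H_\infty(u)=g(i,u)+\sum_jp_{i,j}(u)J_\infty(j)-J_\infty(i).
$$
Since $\sum_u\pi_t(u)H_t(u)=0$, we have $\min_uH_\infty(u)\le0$. Call $u$ improving if $H_\infty(u)<0$, and suppose that an improving action $u^*$ exists.

Let $\bar\theta_t$ be $\theta_t$ with the convergent martingale in \eqref{iv} removed. Then $\theta_t-\bar\theta_t$ is bounded, $\sum_u\bar\theta_t(u)$ is constant, and $\bar\theta_t(u)$ is eventually increasing for every improving $u$.

If $u$ is not improving, consider $x_t=\bar\theta_t(u)-\bar\theta_t(u^*)$. For each fixed $b$ and all large $t$, the inequality $x_t\le b$ implies $\pi_t(u)H_t(u)>\pi_t(u^*)H_t(u^*)$, and hence $x_{t+1}<x_t$. Therefore either $x_t\to\infty$, or $x_t$ is bounded above and $\pi_t(u)\le C\pi_t(u^*)$. Let $U_1$ and $U_2$ be the sets of nonimproving actions of these two kinds.

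If $U_1$ were empty, the total probability of the improving actions would be bounded below, contradicting $\sum\gamma_t\sigma_t(i)<\infty$. Thus $\sum_{u\in U_1}\bar\theta_t(u)\to\infty$, and so
\begin{equation}\label{minusinf}
\sum_{u\notin U_1}\bar\theta_t(u)\to-\infty.
\end{equation}
If $\sum\gamma_t\pi_t(u^*)<\infty$, then $\bar\theta_t(u)$ converges for all $u\in U_2$, contradicting \eqref{minusinf}. Otherwise $\bar\theta_t(u^*)\to\infty$. Whenever $H_\infty(u)>0$, the sequence $\bar\theta_t(u)$ is eventually decreasing, so $\pi_t(u)=o(\pi_t(u^*))$. Hence $\pi_t(u)H_t(u)=o(\pi_t(u^*))$ for every $u\in U_2$. The sum in \eqref{minusinf} is then eventually increasing, again a contradiction.

We conclude that $\min_uH_\infty(u)=0$ at every state. This says $TJ_\infty=J_\infty$, so $J_\infty=J^*$. Finally, $J^{\pi_t}-J_t=(I-P_{\pi_t})^{-1}(I-\lambda P_{\pi_t})R_t\to0$.
\end{proof}

\section{Every-visit actor--critic}\label{sec3}
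We now apply \eqref{update} at all visits. The updates may be made at the end of the trajectory. They may also be made online, as in \cite[Section 13.5]{SB}. In that case two traces $e,e'$ start each trajectory at zero, and each transition is followed by
$$
e\leftarrow\lambda e+\mathbf 1_{i_k},\quad e'\leftarrow\lambda e'+\nabla_\theta\log\pi(u_k|i_k),\quad J\leftarrow J+\gamma_t\delta_ke,\quad\theta\leftarrow\theta-\beta\gamma_t\delta_ke',
$$
with $\pi$ and $\delta_k$ computed from the current parameters. The case $\lambda=0$ is the usual one-step actor--critic.

\begin{Th}\label{neg}
Let $\beta>0$ and $0\le\lambda<1$. There are a problem satisfying Assumption~\ref{proper}, with at most two actions per state and costs in $[-1,1]$, and constants $C,\eta>0$ with the following property. Run either form of the every-visit algorithm with uniform $\rho$, $J_0=0$, $\theta_0=0$, and any stepsizes satisfying \eqref{RM}. With probability at least $1-C\sum_t\gamma_t^2$, the sequence $J_t$ does not converge and
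$$
\|J^{\pi_t}-J^*\|\ge\eta\qquad\text{for all }t.
$$
\end{Th}

For $\gamma_t=1/(t+t_0)$, the probability tends to one as $t_0\to\infty$. The problem is very large and depends on $\beta$ and $\lambda$, so the theorem is consistent with results that choose $\beta$ after the problem. At $\lambda=1$, the mean step of the actor is the exact policy gradient whatever the critic is, and our mechanism is absent.

We first construct an oscillation of the mean dynamics. Let $d^{\top}=\rho^{\top}(I-P_\pi)^{-1}$ be the vector of expected visit counts, and put $x(i,u)=d(i)\pi(u|i)$. We call $\rho(i)$ the source at $i$, and allow any nonnegative $\rho\ne0$, since its total mass only rescales time. A decision state is one with two actions, labelled $0$ and $1$. At such a state let $\phi(i)=\theta(i,0)-\theta(i,1)$. Since $2\pi(0|i)\pi(1|i)=1/(1+\cosh\phi(i))$, the mean dynamics are
\begin{equation}\label{ode}
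\dot J(i)=d(i)R(i),\qquad\dot\phi(i)=\beta d(i)\,\frac{Q(i,1)-Q(i,0)}{1+\cosh\phi(i)}.
\end{equation}
All the systems below have right-hand sides of linear growth, so their solutions are global.

\begin{Def}
A \emph{trap} is a family of nonempty compact sets $K_0,K_1,\dots,K_N$, with $K_{N+1}=K_1$, such that the $J$-projections of $K_1$ and $K_2$ are disjoint and every solution starting in $K_j$ lies in the interior of $K_{j+1}$ at some positive time.
\end{Def}

Until Lemma~\ref{realize}, take $\lambda=0$ and give each state a positive integer weight $m(i)$ that slows its critic. With $Y(i)=(\phi(i)+\sinh\phi(i))/\beta$, the weighted system is
\begin{equation}\label{wode}
m(i)\dot J(i)=\sum_ux(i,u)\bigl(Q(i,u)-J(i)\bigr),\qquad\dot Y(i)=d(i)\bigl(Q(i,1)-Q(i,0)\bigr).
\end{equation}
The vector $x$ lies in the compact convex set defined by
\begin{equation}\label{flow}
x\ge0,\qquad d(j)=\sum_ux(j,u)=\rho(j)+\sum_{i,u}x(i,u)p_{i,j}(u).
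\end{equation}
A \emph{relay solution} is an absolutely continuous solution of \eqref{wode} in which $x$ is any measurable function of time that satisfies \eqref{flow}, with $x(i,1)=0$ when $Y(i)>0$ and $x(i,0)=0$ when $Y(i)<0$. Relay solutions describe the limit $\beta\to\infty$.

Fix $c=0.99$ and $N=1000$, and let $1/\ep$ be a large integer. The basic problem has states $A_j,B_j,V_j,W_j$, with $j$ taken modulo $N$. Its transitions are listed below, and any missing probability leads to termination.
$$
\begin{array}{c|c|c|l}
\text{state}&\text{action}&\text{cost}&\text{next state (probability)}\\\hline
A_j&0&0&B_j\ (c)\\
A_j&1&\ep&W_j\ (1-\ep^2),\quad V_j\ (\ep^2/3),\quad V_{j+1}\ (\ep^2/3)\\
B_j&0&0&V_j\ (1-\ep),\quad W_j\ (\ep)\\
B_j&1&\ep^4&B_j\ (1-\ep^4)\\
V_j&0&0&A_{j-1}\ (1)\\
W_j&0&0&A_j\ (1)
\end{array}
$$
Each $A_j$ has source $1$, and the other sources are zero. We set $m(W_j)=\ep^{-2}$ and $m=1$ elsewhere. Every policy is proper and $J^*=0$.

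The oscillation is a wave that travels around this ring. When the estimate at $V_j$ exceeds $1$, the state $B_j$ adopts action $1$. This cuts off the visits to $V_j$ and $W_j$ and freezes their estimates. The estimate at $W_j$ is frozen at a value $h<c$, so $A_j$ is eventually drawn to action $1$ as well. Since the actor accumulates past advantages, it abandons that action only after the estimate has overshot to $2c-h>1$. The overshoot is recorded at $V_{j+1}$, and the process repeats.

Write $a_j,b_j,v_j,w_j$ for the critic values at $A_j,B_j,V_j,W_j$, and put
$$
\begin{gathered}
d_j=d(A_j),\qquad y_j=\ep^3Y(A_j),\qquad z_j=Y(B_j),\\
E_j=cy_j+w_j,\qquad I_j=b_j+z_j^+,\qquad Z_j=\ep^7z_j^-,
\end{gathered}
$$
where $z^\pm=\max\{\pm z,0\}$. In Lemmas~\ref{latch}--\ref{pulse} we measure time in units of $\ep^{-3}$, so the right-hand sides of \eqref{wode} are multiplied by $\ep^{-3}$.

Let $\ep_j=(N+1-j)\sqrt\ep$. Let $\bar w_1=0.9797$, and for $1<j<N$ let
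$$
\bar w_j=\max\{0.971,\ 1.005-0.01(N-1-j)\}.
$$
Define the nonempty compact set $K_1$ by the following conditions, where $1\le j\le N$.
\begin{enumerate}
\item[(K1)] All critic values lie in $[0,2]$. Also $a_j\le0.995$ for $j<N$, and $b_j,v_j\le0.995$ for $1<j<N$.
\item[(K2)] $|I_j-1|\le\ep_j$ for all $j$.
\item[(K3)] $1.0002\le v_1\le1.0045$, $v_N\le0.01$, $z_1,z_N\le-1$, $Z_1\le\ep$, and $Z_N\le0.012$.
\item[(K4)] All $y_j\ge0$. For $j<N$, $1-\ep_j\le E_j\le1.005+\ep_j$. Also $w_N\ge1$ and $E_N\le1.0045$.
\item[(K5)] $c^j-0.014\le w_j\le\bar w_j$ for $j<N$.
\end{enumerate}
Let $K_l$ be the rotation of $K_1$ in which index $l$ plays the role of index $1$.

Consider any relay solution starting in $K_1$. The symbols $O(\cdot)$ and $o(1)$ refer to $\ep\to0$ and are uniform over these solutions. Each critic value relaxes toward a nonnegative target, so values stay nonnegative and positive values stay positive. We argue up to time $1$, and only while all values are at most $3$; the estimates show that neither restriction becomes active. Then
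\begin{equation}\label{Qs}
\begin{aligned}
Q(A_j,0)&=cb_j,&Q(A_j,1)&=w_j+\ep+O(\ep^2),\\
Q(B_j,0)&=v_j+O(\ep),\qquad&Q(B_j,1)&=b_j+\ep^4(1-b_j).
\end{aligned}
\end{equation}
By \eqref{flow}, the total flow into the terminal state is $N$. Together with the balance at $B_j$, this gives
\begin{equation}\label{bal}
d_j\ge1,\qquad \ep^2x(A_j,1)\le3N,\qquad x(B_j,0)+\ep^4x(B_j,1)=c\,x(A_j,0)=O(1).
\end{equation}

\begin{Lemma}\label{latch}
We have $|I_j-1|\le\ep_j+O(\ep)$. Hence $b_j\le1+o(1)$, and $z_j\le0$ implies $b_j=1+o(1)$. Moreover, $y_j$ is strictly increasing near any time at which $y_j=0$ and $E_j\ge0.999$.
\end{Lemma}
\begin{proof}
Almost everywhere,
$$
\ep^3\dot I_j=d(B_j)\bigl(Q(B_j,1)-b_j\bigr)=\ep^4d(B_j)(1-b_j).
$$
For $z_j\ne0$ this follows directly from \eqref{wode}. On $\{z_j=0\}$ we have $\dot z_j=0$ almost everywhere, so $d(B_j)(Q(B_j,1)-Q(B_j,0))=0$, and the identity holds again.

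If $z_j>0$, then $d(B_j)=O(1)$ and $\dot I_j=O(\ep)$. If $z_j\le0$, then $I_j=b_j$ and $|I_j-1|$ does not increase. The bound now follows from (K2). For the last claim, $w_j=E_j\ge0.999$ and $cb_j\le c+o(1)$ give $Q(A_j,1)>Q(A_j,0)$.
\end{proof}

\begin{Lemma}\label{slow}
For small $\ep$ there is a time $t_1\in(0.017,0.03)$ at which $y_1=0$, all other $y_j$ and all critic values are positive, and the following hold.
\begin{enumerate}
\item[(a)] $a_j=c^j+o(1)$ for all $j$, and $b_j,v_j=c^{j-1}+o(1)$ for $j>1$.
\item[(b)] $b_1=1+O(\ep)$, $0.0003<Z_1<0.0115$, and $v_1,w_1$ have their initial values.
\item[(c)] $E_j=E_j(0)+O(\ep)$ for $1<j<N$, and $1-O(\ep)\le E_N\le1.0048$.
\item[(d)] $c^{j-1}-0.014<w_j<\bar w_{j-1}$ for $j>1$, with margins independent of $\ep$.
\end{enumerate}
\end{Lemma}
\begin{proof}
By (K4) and Lemma~\ref{latch}, all $y_j$ are positive just after time $0$. Let $t_1$ be the first later time at which one of them vanishes, or $1$ if there is none before. On $(0,t_1)$ all $A_j$ use action $0$, so
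\begin{equation}\label{dj}
d_j=1+\ep x(B_j,0)+(1-\ep)x(B_{j+1},0).
\end{equation}
Since $x(B_j,0)\le cd_j$, we have $d_j\le100$.

\emph{The states $B_j$.} The target of $a_j$ is $cb_j\le c+o(1)$, and that of $v_j$ is $a_{j-1}$. Hence $a_j\le0.995$ for $j<N$ and $v_j\le0.995$ for $j>1$. For $1<j<N$, we have $b_j\le0.995+o(1)$ as long as $z_j>0$. By Lemma~\ref{latch}, these $z_j$ start positive and stay positive.

While $z_j<0$, neither $V_j$ nor $W_j$ is visited. Thus $v_j,w_j$ are constant, and
\begin{equation}\label{Zdot}
\dot Z_j=cd_j\bigl(v_j-1+o(1)\bigr).
\end{equation}
It follows that $z_1$ stays negative. While $z_N<0$, we have $d_N=1$ and $\dot Z_N\le-0.98$. So $z_N$ reaches zero at a time $t_0<0.013$, unless $t_1$ comes first. Afterwards $z_N>0$, because $Q(B_N,1)=1+o(1)>Q(B_N,0)$ whenever $z_N=0$.

\emph{The states $A_j$.} While $z_j>0$,
\begin{equation}\label{track}
\dot w_j=cd_j(a_j-w_j),\qquad\dot y_j=d_j\bigl(w_j-cb_j+O(\ep)\bigr),\qquad\ep^3\dot a_j=d_j(cb_j-a_j).
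\end{equation}
Thus $E_j+c\ep^3a_j$ has derivative $O(\ep)$. Before $t_0$, we have $\dot E_N=c(w_N-c+o(1))\in(0,0.015)$, which adds less than $0.0002$ to $E_N$. This proves the bounds in (c) throughout $[0,t_1]$. By Lemma~\ref{latch}, no $y_j$ with $j>1$ can return to zero.

For $j=1$ we have $\dot y_1=d_1(w_1-c+o(1))$, where $0.0103\le c-w_1\le0.014$. Solving \eqref{dj} gives, for $j<N$,
\begin{equation}\label{dform}
d_j=100\,(1-c^{N'-j})+o(1),
\end{equation}
with $N'=N$ before $t_0$ and $N'=N+1$ afterwards. In particular $99\le d_1\le100$. Hence $y_1$ vanishes at $t_1<1$, and
$$
\tau:=c\int_0^{t_1}d_1\,dt=1+\frac{E_1(0)-c}{c-w_1}+o(1)\in(1.71,\,2.46).
$$
Therefore $t_0<0.017<t_1<0.03$. By \eqref{Zdot}, $Z_1(t_1)=(v_1-1)\tau+o(1)$. Since also $\ep^3\dot b_1=cd_1(1-b_1)$, we obtain (b).

The variables $a_1,v_2,b_2,a_2,\dots,a_{N-1}$ relax at rates of order $\ep^{-3}$. Up to $O(\ep)$, the target of each is determined by its predecessor, starting from $b_1$. So they satisfy (a) from time $\ep$ on. The same holds for $v_N,b_N,a_N$ from time $t_0+\ep$ on.

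\emph{The states $W_j$.} For $1<j<N$, equations \eqref{track} and \eqref{dform} give
$$
w_j(t_1)=c^j+e^{-\tau_j}\bigl(w_j(0)-c^j\bigr)+o(1),\qquad 1.7\,(1-c^{N-j})<\tau_j<2.5,
$$
where $\tau_j=c\int_0^{t_1}d_j\,dt$. In particular $\tau_j>0.017$ and $w_j(t_1)>0$. The values $w_1,w_N$ were positive initially.

Note that $c^{500}<0.007$, so the lower bound in (d) is trivial for $j>500$. For $j\le500$ we have $e^{-\tau_j}<0.2$, and hence
$$
w_j(t_1)\ge c^j-0.0028-o(1)\ge c^{j-1}-0.0128-o(1).
$$
For the upper bound, first
$$
w_2(t_1)\le0.9801-0.0091e^{-2.5}+o(1)<0.9795.
$$
If $3\le j\le N-5$, then $\bar w_j=\bar w_{j-1}=0.971>c^j$, and the bound follows from $\tau_j>0.017$. If $N-4\le j<N$, then $\bar w_j-c^j>0.97$, so
$$
w_j(t_1)\le\bar w_j-0.97(1-e^{-0.017})+o(1)<\bar w_j-0.016<\bar w_{j-1}.
$$
Finally, $w_N\le E_N\le1.0048<\bar w_{N-1}$.
\end{proof}

\begin{Lemma}\label{pulse}
For small $\ep$, every relay solution starting in $K_1$ lies in the interior of $K_2$ at some time in $(0.017,1)$.
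\end{Lemma}
\begin{proof}
Let $h=w_1(t_1)\in[0.976,0.9797]$. As $h<c$, the variable $y_1$ becomes negative after $t_1$. Put $s=\int_{t_1}^td_1\,dt'$. Let $t_2$ be the first time after $t_1$ at which some $y_j$ vanishes or $s=1$.

On $(t_1,t_2)$ the state $B_1$ is not visited, so $b_1,z_1$ are constant. By \eqref{flow} and \eqref{bal},
$$
d(W_1)=(1-\ep^2)d_1,\qquad d(V_1),d(V_2)\ge\ep^2d_1/3,\qquad1\le\ep^2d_1\le3N.
$$
Thus $t_2-t_1\le\ep^2$. For $j>1$, the variables $y_j,w_j$ have bounded derivatives and change by $O(\ep^2)$. By Lemma~\ref{latch}, these $y_j$ stay positive.

In terms of $s$, equations \eqref{wode} and \eqref{Qs} give
$$
\frac{d}{ds}\bigl(w_1+(1-\ep^2)\ep^2a_1\bigr)=1+O(\ep),\qquad\frac{dy_1}{ds}=w_1-c+o(1).
$$
Hence $w_1=h+s+o(1)$ and $y_1=s\,(h-c+s/2+o(1))$. So $y_1(t_2)=0$, this happens at $s=2(c-h)+o(1)$, and
\begin{equation}\label{over}
w_1(t_2)=E_1(t_2)=f+o(1),\qquad f=2c-h\in[1.0003,1.004].
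\end{equation}
Per unit of $s$, the variables $a_1,v_2,v_1$ relax toward $w_1+o(1)$, $a_1$ and $a_N$, respectively, at rates at least $1/(3\ep)$. Therefore $a_1,v_2=h+s+o(1)$ once $s\ge\sqrt\ep$. In particular $v_2(t_2)=f+o(1)$.

Next, start from $b_2\le1+o(1)$ and use Lemma~\ref{latch} and Lemma~\ref{slow}(a). Induction along the ring gives $a_j\le c^{j-1}+o(1)$ for $j\ge2$, and $v_j,b_j\le c^{j-2}+o(1)$ and $z_j>0$ for $j\ge3$. Consequently $v_1(t_2)\le c^{N-1}+o(1)<0.01$.

During the last $10^{-4}$ units of $s$, we have $Q(B_2,0)-Q(B_2,1)\ge10^{-4}$ and $d(B_2)\ge c$. This period lasts at least $10^{-4}\ep^2/(3N)$, so $z_2$ decreases by at least a constant times $1/\ep$. Since always $z_2\le I_2\le2$, we get $z_2(t_2)<-1$. On the other hand, $Z_2(t_1)=0$ and $\dot Z_2=O(1)$ by \eqref{bal}. Thus $Z_2(t_2)=O(\ep^2)<\ep$.

We can now check the conditions for $K_2$, in which the old indices $1,2,3,\dots,N$ play the roles of $N,1,2,\dots,N-1$. The estimates just obtained and Lemma~\ref{slow}(b) give (K1) and (K3). Condition (K2) follows from Lemma~\ref{slow}(b), Lemma~\ref{latch}, and $\ep_j+O(\ep)<\ep_{j-1}$. Condition (K4) follows from Lemma~\ref{slow}(c) and \eqref{over}, and (K5) from Lemma~\ref{slow}(d). All inequalities are strict at $t_2$ except $y_1\ge0$. That one becomes strict immediately afterwards, by Lemma~\ref{latch}.
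\end{proof}

From now on $\ep$ is fixed, and we return to the original unit of time.

\begin{Lemma}\label{finite}
For some finite ratio $\beta=\beta_0$, the softmax system \eqref{wode} of the basic problem has a trap.
\end{Lemma}
\begin{proof}
Suppose that, for a sequence $\beta\to\infty$, there are solutions starting in $K_1$ that avoid the interior of $K_2$ at all positive times. On $[0,\ep^{-3}]$ they are uniformly bounded and uniformly Lipschitz in the variables $(J,Y)$. Pass to a subsequence along which they converge uniformly and the functions $x$ converge weakly.

Equations \eqref{wode} and \eqref{flow} are linear in $x$, so they hold in the limit. On a compact interval where the limit has $Y(i)>0$, we have $\pi(1|i)\to0$ uniformly, and similarly for $Y(i)<0$. The limit is thus a relay solution. By Lemma~\ref{pulse} it enters the interior of $K_2$, which contradicts uniform convergence.

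By symmetry, the same large $\beta$ works for every $K_j$. The value $v_1$ separates $K_1$ from $K_2$, and we take $K_0$ to be a point of $K_1$.
\end{proof}

The next two lemmas remove the special initial point, weights, ratio, and sources.

\begin{Lemma}\label{init}
After adding states to the basic problem, the system \eqref{wode} with ratio $\beta_0$ has a trap in which $K_0$ is a point with $Y=0$.
\end{Lemma}
\begin{proof}
It suffices to make one coordinate $Y(i)$ of the point $K_0=\{\mathbf z\}$ zero without changing the other coordinates of $Y$. By continuity, we may enlarge $K_0$ to a small closed ball around $\mathbf z$.

Add a state $o$ with weight $1$ and source $r$, which terminates at no cost. Let action $1$ at $i$ lead to $o$ with probability $q$, and otherwise move as before. Then $\dot J(o)=-(r+qx(i,1))J(o)$. When $|J(o)|\le1$, the old equations change by $O(q)$ on bounded sets, uniformly in $r$. By Lemma~\ref{robust}, we can fix $q>0$ so that the sets $K_j\times[-1,1]$ form a trap for every $r>0$.

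Now start from $J(o)=\ell r/q$, $Y(i)=0$ and $J(i)=\ell'$, with the other coordinates as in $\mathbf z$, and run for time $2r^{-1}\log r$. As $r\to\infty$, the final value of $J(o)$ tends to zero, the variable $s=\int qJ(o)\,dt$ moves monotonically from $0$ to $\ell$, and all terms not containing $J(o)$ have vanishing integrals. The limiting motion is
$$
\frac{dY(i)}{ds}=d(i),\qquad m(i)\frac{dJ(i)}{ds}=x(i,1),
$$
with the other old coordinates constant. Here $d(i)$ and $x(i,1)$ depend only on $Y(i)$, and $d(i)$ is bounded above and away from zero. We can therefore choose $\ell$, and then $\ell'$, so that the motion ends at $\mathbf z$. For large $r$ the solution enters $K_0\times[-1,1]$. Its starting point serves as the new $K_0$.
\end{proof}

\begin{Lemma}\label{realize}
Given $\beta>0$ and $\lambda\in[0,1)$, there is a problem satisfying Assumption~\ref{proper}, with at most two actions per state and costs in $[-1,1]$, for which \eqref{ode} with uniform $\rho$ has a trap with $(0,0)\in K_0$. For some decision state $i$ and some $\eta_0>0$, every policy satisfies $J^\pi(i)-J^*(i)\ge\eta_0\pi(1|i)$.
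\end{Lemma}
\begin{proof}
We modify the problem of Lemma~\ref{init} in three steps.

\emph{Weights, ratio, and traces.} Let $M$ be a large integer and $M'=M(1-\lambda)+\lambda$. Give each state $i$ a set of $Mm(i)$ cost-free entrance states $(i,l)$. Every transition into $i$, and the source at $i$, is redirected to a uniformly chosen entrance state of $i$. An entrance state moves to $i$ with probability $1/M$ and otherwise stays where it is. The old visit counts $d(i)$ are unchanged, and each $(i,l)$ has visit count $d(i)/m(i)$.

Consider the unweighted system \eqref{ode} for this problem, with the given $\lambda$ and with ratio $\beta_0/M'$. Let $\hat J(i)$ be the average of the values $J(i,l)$. Let $\hat Q$ and $T_\pi\hat J$ denote the one-step quantities of the old problem at $\hat J$, and put $\psi(i)=J(i)-(T_\pi\hat J)(i)$. By \eqref{defs}, when the critic values are bounded,
$$
\begin{gathered}
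R((i,l))=\frac{J(i)+\lambda R(i)-J(i,l)}{M'},\\
R(i)=-\psi(i)+O(1/M),\qquad Q(i,u)=\hat Q(i,u)+O(1/M).
\end{gathered}
$$
Measure time in units of $M'$. Then
$$
\begin{aligned}
m(i)\frac{d}{dt}\hat J(i)&=d(i)\bigl((T_\pi\hat J)(i)-\hat J(i)+(1-\lambda)\psi(i)\bigr)+O(1/M),\\
\dot\psi(i)&=-M'd(i)\psi(i)+O(1).
\end{aligned}
$$
Moreover, $\phi$ obeys its old equation with ratio $\beta_0$ up to $O(1/M)$, and $J(i,l)-\hat J(i)$ decays at rate $d(i)/m(i)$.

Every $d(i)$ is bounded away from zero when $\phi$ is bounded. If $\|\psi\|\le1$ initially, it follows that $\|\psi(t)\|\le e^{-\nu Mt}+O(1/M)$ for some $\nu>0$, as long as $(\hat J,\phi)$ stays in the ball of Lemma~\ref{robust}. Thus $(\hat J,\phi)$ solves the old system with integrated error $O(1/M)$ on bounded time intervals. By that lemma, for all large $M$ the sets
$$
\bigl\{(\hat J,\phi)\in K_j,\ \|\psi\|\le1,\ |J(i,l)-\hat J(i)|\le1\text{ for all }i,l\bigr\}
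$$
form a trap. Its initial set contains a point with $\phi=0$ whose critic is bounded independently of $M$.

\emph{Uniform starts.} For each state $i$ of the problem just built, add $\lfloor k\rho(i)\rfloor$ new states that lead to $i$ at no cost. Then give every state source $1$. The effective source at $i$ is $k(\rho(i)+O(1/k))$. After rescaling time, the old equations change by $O(1/k)$ on bounded sets.

The value at a new state affects no other coordinate, and it relaxes toward $J(i)+\lambda R(i)$. On the ball of Lemma~\ref{robust}, these targets are smaller in absolute value than some $b$. For large $k$, we obtain a trap by requiring the new values to lie in $[-b,b]$. We start them at zero.

\emph{Normalization.} Let $J^0$ be the initial critic obtained so far. We use the equivalence between initialization and cost shaping \cite{Wi}. With $\chi=\beta_0/(\beta M')$, replace the costs and the critic by
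$$
\chi\Bigl(g(i,u)+\sum_jp_{i,j}(u)J^0(j)-J^0(i)\Bigr)\qquad\text{and}\qquad\chi(J-J^0).
$$
This multiplies $R$ and the differences $Q(i,1)-Q(i,0)$ by $\chi$. It therefore turns the system with ratio $\beta_0/M'$ into the system with ratio $\beta$, and the initial critic into zero. Since $\|J^0\|$ is bounded independently of $M$ and $k$, the new costs lie in $[-1,1]$ for large $M$.

All these changes preserve properness. Before normalization, the costs are nonnegative, $J^*=0$, and $g(A_1,1)=\ep$. Normalization multiplies $J^\pi-J^*$ by $\chi$, so the last claim holds with $i=A_1$ and $\eta_0=\chi\ep$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{neg}]
Take the problem of Lemma~\ref{realize}. By Lemma~\ref{stoch}, with probability at least $1-C\sum\gamma_t^2$, the sequence $J_t$ does not converge and $(J_t,\phi_t)$ stays in a fixed ball. On that ball, $\pi(1|i)$ is bounded away from zero. The last claim of Lemma~\ref{realize} then supplies $\eta$.
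\end{proof}

\appendix
\section{Auxiliary perturbation estimates}
These two lemmas are a form of the standard principle that stochastic approximation can be captured by an attractor of its mean dynamics; see \cite{Be}. Write the system as $\dot{\mathbf z}=\Phi(\mathbf z)$, with $\Phi$ locally Lipschitz and of linear growth.

\begin{Lemma}\label{robust}
For every trap there are $T\ge1$, $\zeta>0$ and a closed ball $\mathcal B$ with the following property. Suppose that a continuous path starts in $K_j$ and satisfies
$$
\Bigl\|\mathbf z(t)-\mathbf z(0)-\int_0^t\Phi(\mathbf z(s))\,ds\Bigr\|\le\zeta
$$
for all $t\le T$ up to its first exit from $\mathcal B$. Then it stays in the interior of $\mathcal B$ on $[0,T]$, and it lies in the interior of $K_{j+1}$ at some time in $[1/T,T]$.
\end{Lemma}
\begin{proof}
Each point of $K_j$ has a neighborhood whose exact solutions, at a common positive time, lie in $K_{j+1}$ at a distance from its complement that is bounded below. Finitely many such neighborhoods cover all the sets. Choose $T$ so that their times lie in $[1/T,T]$, and let $r\in(0,1)$ be smaller than all the distances.

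Let $\mathcal B$ contain the unit neighborhood of all exact solutions on $[0,T]$ that start in the trap, and let $L$ be a Lipschitz constant of $\Phi$ on $\mathcal B$. By Gronwall's inequality, the path stays within $\zeta e^{LT}$ of the exact solution until it exits. Take $\zeta=re^{-LT}$.
\end{proof}

\begin{Lemma}\label{stoch}
Let $\lambda<1$, and suppose that \eqref{ode} has a trap. There is a constant $C$ such that either form of the every-visit algorithm, started in $K_0$, satisfies the following with probability at least $1-C\sum\gamma_t^2$: all iterates $\mathbf z_t=(J_t,\phi_t)$ lie in $\mathcal B$, and $J_t$ does not converge.
\end{Lemma}
\begin{proof}
Stop the algorithm at the first iterate outside $\mathcal B$. In the online form, also suspend the updates within a trajectory if the parameters leave the unit neighborhood of $\mathcal B$. The traces are bounded, so each transition contributes at most $C\gamma_t$ to the update. By Proposition~\ref{dp}, the length $\tau_t$ of trajectory $t$ has a uniform geometric conditional tail. We claim that, before stopping,
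\begin{equation}\label{sa}
\mathbf z_{t+1}=\mathbf z_t+\gamma_t\Phi(\mathbf z_t)+\gamma_t\omega_t+O(\gamma_t^2),
\end{equation}
where $\omega_t$ is a martingale difference with bounded conditional variance.

For updates at the end of the trajectory, this holds without the error term. For the online form, couple its trajectory with one generated at the frozen parameters $\mathbf z_t$. If they agree for $k$ steps, their next actions can be made to differ with probability at most $Ck\gamma_t$. Given a first disagreement at step $k$, the expected size of both updates is at most $C(k+1)\gamma_t$. If they never disagree, the updates differ by at most $C\gamma_t^2\tau_t^2$. Summing against the geometric tail shows that the mean updates differ by $O(\gamma_t^2)$, which proves \eqref{sa}.

Fix a small $\zeta'>0$. By the inequalities of Doob and Markov, outside an event of probability $C\sum\gamma_t^2$, all partial sums of $\sum\gamma_t\omega_t$ and all numbers $\gamma_t\tau_t$ have size at most $\zeta'$. By enlarging $C$, we may also assume $\sum\gamma_t^2\le\zeta'^2$, since otherwise the assertion is empty.

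Interpolate the iterates linearly, giving step $t$ the duration $\gamma_t$. If $\zeta'$ is small enough, no suspension occurs, and the integrated error in Lemma~\ref{robust} is at most $\zeta$ on every interval of length at most $T$ before the exit from $\mathcal B$. Apply that lemma repeatedly, using $\sum\gamma_t=\infty$. The path never leaves $\mathcal B$, and it visits both $K_1$ and $K_2$ at arbitrarily late times. Their $J$-projections are compact and disjoint, so $J_t$ has no limit.
\end{proof}

\end{document}
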